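# A Short Convergence Proof for Uncoupled Stackelberg Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who does not know its follower's payoffs can still learn by perturbing its strategy and waiting for the response. Loftin, Çelikok, van Hoof, Kaski and Oliehoek state that their rule of this kind, Hi-C, converges almost surely to the critical set of the leader's objective $g$. Their proof appeals to the ODE method of stochastic approximation. We give a short direct argument that uses only martingale convergence and one inequality for the functions $g+\lambda\|\nabla g\|^2$. We also find that the statement needs a correction. As printed, it is true when the leader has one or two coordinates, and false in every higher dimension. In all dimensions it holds provided that the critical values of $g$ contain no interval, or that the schedules satisfy one more summability condition.

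**Keywords:** learning dynamics; differentiable games; differential Stackelberg equilibrium; stochastic approximation

## 1 Introduction

Agents that learn together can usually observe each other's actions, but not each other's objectives. This is a particular difficulty in hierarchical play, where the value of the leader's strategy depends on how the follower answers it. The hierarchical gradient update of Fiez et al. [8] computes this dependence from the follower's payoff function. The Hi-C update of Loftin et al. [12] estimates it from observed play.

In this work we revisit the main convergence result for Hi-C [12, Theorem 3.6]. It asserts that the leader approaches the set $H$ of critical points of its objective $g$, as long as the follower tracks its best response closely enough. The published proof is a reduction to results in two monographs [5, 6], which compare the iterates with solutions of a differential equation. The most direct proofs we know of comparable results [7, 9] have two stages. One shows that the objective values converge, and the other uses this fact to exclude non-critical limit points.

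Our main contribution is a proof with a single stage and no differential equation. For small $\lambda$, the functions $g+\lambda\|\nabla g\|^2$ all increase along the denoised iterates away from $H$, and all agree with $g$ on $H$. Each of them must therefore take a critical value of $g$ at every limit point. As $\lambda$ varies, a single non-critical limit point produces a whole interval of critical values. This conclusion (Theorem 3.6) needs only the assumptions of [12].

Such an interval cannot exist in dimension one or two, so there we obtain the theorem of [12] exactly as stated. In higher dimensions we obtain it under an added hypothesis, for which isolated critical points, sufficient differentiability, or suitable schedules are each enough. **Some added hypothesis is unavoidable.** Section 4 gives a counterexample to the printed statement in every dimension $d\ge3$. That section is not used in the convergence proof.

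## 2 Background

The leader chooses $x\in\mathbb R^d$, the follower chooses $y\in\mathcal Y\subseteq\mathbb R^{d_2}$, and their payoffs $f_1,f_2$ are $C^2$. We leave $x$ unconstrained because Hi-C has no projection step. Norms are Euclidean, and intervals have positive length. A map is *$K$-smooth* if its derivative is $K$-Lipschitz. A $K$-smooth function $g$ satisfies Taylor's inequality

$$|g(x+v)-g(x)-\langle\nabla g(x),v\rangle|\le \tfrac K2\|v\|^2. \tag{1}$$

### 2.1 The Hierarchical Objective

If $r(x)$ is the follower's best response to $x$, the leader's objective and its critical set are

$$g(x)=f_1(x,r(x)),\qquad H=\{x:\nabla g(x)=0\}.$$

Every differential Stackelberg solution lies in $H$. The elements of $g(H)$ are the *critical values* of $g$. We write $x_n\to H$ for $\operatorname{dist}(x_n,H)\to0$. For a bounded sequence, this means that all its limit points lie in $H$.

### 2.2 Limitations of the ODE Method

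The ODE method shows that gradient ascent with a vanishing bias approaches the chain-recurrent set of $\dot x=\nabla g(x)$ [3, 6]. This requires interpolating the iterates, comparing the interpolation with the flow, and analyzing the flow's limit sets. It then remains to identify the chain-recurrent set with $H$, and a Lipschitz gradient is not enough for that [10, 19]. The argument in [12] does not address this last step.

## 3 A Direct Analysis of Learning with Commitments

> **Algorithm 1 (Hi-C [12]).** Fix $x_0$, step sizes $\alpha_n>0$, perturbation sizes $\delta_n>0$ and commitment lengths $k_n$. For $n=0,1,\dots$:
>
> 1. Draw $\Delta_n$ uniformly from $\{-1,1\}^d$.
> 2. Play $\tilde x_n=x_n+\delta_n\Delta_n$ for $k_n$ stages. Let $\tilde y_n$ be the follower's strategy at the last of them.
> 3. Set $x_{n+1}=x_n+\dfrac{\alpha_n}{\delta_n}\big(f_1(\tilde x_n,\tilde y_n)+w_n\big)\Delta_n$.

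This is the one-measurement estimator of Spall [18], written in vector form using $1/\Delta_n^i=\Delta_n^i$. Let $\mathcal F_n$ be the history before $\Delta_n$ is drawn. The noise $w_n$ has mean zero and uniformly bounded variance, and $\mathcal F_n$, $\Delta_n$, $w_n$ are independent. The follower may choose its strategy $y_t$ at stage $t$ by any rule.

### 3.1 Convergence Analysis

We use the five assumptions of [12], with the same numbering.

**Assumption 3.1.** The follower has a unique best-response function $r$, which is $L_r$-Lipschitz and $K_r$-smooth.

**Assumption 3.2.** Almost surely, the sequences $(x_n)$ and $(y_t)$ are bounded.

**Assumption 3.3.** The payoff $f_1$ is $L_1$-Lipschitz and $K_1$-smooth.

By the chain rule, $\nabla g$ is a sum of products of bounded Lipschitz functions. Hence $g$ is $K$-smooth for some $K>0$.

**Assumption 3.4.** $\alpha_n\to0$, $\delta_n\to0$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2/\delta_n^2<\infty$.

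**Assumption 3.5.** The tracking error $\varepsilon_n=\|\tilde y_n-r(\tilde x_n)\|$ satisfies $\varepsilon_n/\delta_n\to0$ almost surely.

The theorem of [12] asserts that these assumptions, with $H\ne\emptyset$, imply $x_n\to H$ almost surely.

To separate bias from noise, define $\rho_n$ by

$$f_1(\tilde x_n,\tilde y_n)=g(x_n)+\delta_n\langle\nabla g(x_n),\Delta_n\rangle+\delta_n\rho_n .$$

By (1), $|\rho_n|\le Kd\,\delta_n/2+L_1\varepsilon_n/\delta_n$, so $\rho_n\to0$ almost surely. The update becomes

$$x_{n+1}=x_n+\alpha_n\big(\nabla g(x_n)+\rho_n\Delta_n\big)+\xi_n, \tag{2}$$

where

$$\xi_n=\frac{\alpha_n}{\delta_n}\big(g(x_n)+w_n\big)\Delta_n+\alpha_n\big(\Delta_n\Delta_n^\top-I\big)\nabla g(x_n).$$

**Theorem 3.6.** *Let Assumptions 3.1–3.5 hold, and let $\Lambda$ be the set of limit points of $(x_n)$. Almost surely,*

$$g(p)+\lambda\|\nabla g(p)\|^2\in g(H\cap\Lambda)\qquad\text{for all }p\in\Lambda\text{ and }|\lambda|<\tfrac1{2K}. \tag{3}$$

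*In particular, if $g(H)$ contains no interval, then $x_n\to H$ almost surely.*

*Proof.* **Removing the noise.** We have $\mathbb E\Delta_n=0$ and $\mathbb E\Delta_n\Delta_n^\top=I$. For each integer $R$, the vectors $\xi_n\mathbf 1\{\|x_n\|\le R\}$ are therefore martingale differences, with second moments $O(\alpha_n^2/\delta_n^2)$. Their partial sums form an $L^2$-bounded martingale, which converges almost surely. By Assumption 3.2, $\sum_n\xi_n$ converges almost surely.

Fix an outcome for which this series converges, $(x_n)$ is bounded and $\rho_n\to0$. Put $z_n=x_n+\sum_{k\ge n}\xi_k$. Then $z_n-x_n\to0$, so $(z_n)$ is bounded with limit set $\Lambda$, and (2) gives

$$z_{n+1}-z_n=\alpha_n\big(\nabla g(z_n)+o(1)\big).$$

**One inequality.** Fix $|\lambda|<1/(2K)$. Put $\gamma_n=\|\nabla g(z_n)\|$ and $u_n=g(z_n)+\lambda\gamma_n^2$. By (1), and because $|\gamma_{n+1}-\gamma_n|\le K\alpha_n(\gamma_n+o(1))$,

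$$g(z_{n+1})-g(z_n)=\alpha_n\big(\gamma_n^2+o(1)\big),\qquad |\gamma_{n+1}^2-\gamma_n^2|\le\alpha_n\big(2K\gamma_n^2+o(1)\big).$$

With $\theta=1-2K|\lambda|>0$, it follows that

$$u_{n+1}-u_n\ge\alpha_n\big(\theta\gamma_n^2-o(1)\big)\qquad\text{and}\qquad u_{n+1}-u_n\to0. \tag{4}$$

**One crossing.** For $p\in\Lambda$, the number $c=g(p)+\lambda\|\nabla g(p)\|^2$ is a limit point of $(u_n)$. Suppose that $c\notin g(H\cap\Lambda)$. No subsequence can have both $u_n\to c$ and $\gamma_n\to0$, since along it $z_n$ would accumulate at a point of $H\cap\Lambda$ with value $c$. By (4), there is therefore an $\eta>0$ such that, for all large $n$,

$$|u_n-c|\le2\eta\quad\Longrightarrow\quad u_{n+1}\ge u_n+\eta\alpha_n .$$

Start at a large $n$ with $|u_n-c|\le\eta$. Since $\sum_n\alpha_n=\infty$, the sequence rises above $c+\eta$. It then stays above $c+\eta$: from $(c+\eta,c+2\eta]$ it moves up, and from any higher value it falls by less than $\eta$. So $c$ is not a limit point of $(u_n)$. This contradiction proves (3).

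If some $p\in\Lambda$ had $\nabla g(p)\ne0$, the left side of (3) would sweep out an interval inside $g(H)$. ∎

The condition on $g(H)$ is often automatic.

**Corollary 3.7.** *Under Assumptions 3.1–3.5, $x_n\to H$ almost surely in each of the following cases:*

*(a) $H$ is countable;*

*(b) $g$ is of class $C^d$, for instance because $f_1$ and $r$ are;*

*(c) $d\le2$.*

*Proof.* In each case $g(H)$ has Lebesgue measure zero. This is clear for (a). For (b) it is Morse's theorem that the critical values of a $C^d$ function on $\mathbb R^d$ form a null set [13]. For (c) it is a case of a theorem of Bates [2], which we prove directly.

Adding a dummy variable if necessary, take $d=2$. Cut a unit square $Q$ into squares of side $s=1/m$, and consider those squares $q$ that meet $H$. Let $h_q\le\sqrt2s$ be the maximum of $\operatorname{dist}(\cdot,H)$ on $q$. Since $\|\nabla g\|\le Kh_q$ on $q$, the set $g(q)$ has length at most $\sqrt2Ksh_q$. If $h_q>0$, a subsquare of $q$ of side $h_q/2$ that contains the maximizer lies in

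$$E_s=\{x\in Q:0<\operatorname{dist}(x,H)\le\sqrt2s\}.$$

Thus $\sum_qh_q^2\le4|E_s|$, while $\sum_qs^2\le1$. By Cauchy–Schwarz, $|g(H\cap Q)|\le2\sqrt2K|E_s|^{1/2}$. The sets $E_s$ decrease to the empty set as $s\to0$, so $g(H\cap Q)$ is null. Countably many unit squares cover the plane. ∎

Case (a) includes the isolated equilibria of [12, Corollary 3.7]. There $x_n$ converges to a single point of $H$, since a bounded sequence with vanishing increments has a connected limit set.

The crossing argument also covers the classical setting in which a strict Lyapunov function certifies that $H$ is globally stable. Suppose that $V$ is $C^1$, that $H=\{V=0\}$, and that $\langle\nabla V,\nabla g\rangle>0$ off $H$. Then (4) holds for $u_n=V(z_n)$, with $\langle\nabla V(z_n),\nabla g(z_n)\rangle$ in place of $\theta\gamma_n^2$. The same argument excludes every limit point $c\neq0$ of $(u_n)$, so $\Lambda\subseteq H$.

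### 3.2 Choosing the Schedules

A leader who does not know $r$ cannot check a condition on $g$. It can secure convergence through its schedules instead.

**Corollary 3.8.** *Let Assumptions 3.1–3.5 hold, and suppose that*

$$\sum_n\alpha_n\big(\delta_n^2+\varepsilon_n^2/\delta_n^2\big)<\infty\quad\text{almost surely.} \tag{5}$$

*Then $x_n\to H$ almost surely, in every dimension.*

*Proof.* For any vector $v$ we have $\|v\|^2+\rho_n\langle v,\Delta_n\rangle\ge-d\rho_n^2/4$. So (1) and (2) give

$$g(x_{n+1})-g(x_n)\ge-\tfrac d4\alpha_n\rho_n^2+\langle\nabla g(x_n),\xi_n\rangle-\tfrac K2\|x_{n+1}-x_n\|^2 .$$

Almost surely, each term on the right forms a convergent series. For the first this follows from (5). For the second it follows from martingale convergence, with the truncation used in Theorem 3.6. The same truncation gives $\sum_n\|\xi_n\|^2<\infty$, which handles the third because $\sum_n\alpha_n^2<\infty$.

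The bounded sequence $g(x_n)$ is thus the sum of a convergent sequence and a nondecreasing one, so it converges. Hence $g(\Lambda)$ is a single point, and (3) forces $\Lambda\subseteq H$. ∎

For example, the strongly concave followers of [12, Section 3.2] satisfy $\varepsilon_n\le B\kappa^{k_n}$ for constants $B$ and $\kappa\in(0,1)$. Against them, the schedules

$$\alpha_n=(n+1)^{-1},\qquad\delta_n=(n+1)^{-1/4},\qquad k_n=\left\lceil\frac{\ln(n+2)}{\ln(1/\kappa)}\right\rceil$$

satisfy Assumptions 3.4 and 3.5 as well as (5).

## 4 Failure of Convergence in Higher Dimensions

We now show that Assumptions 3.1–3.5 alone do not imply convergence when $d\ge3$. In our example the leader repeatedly climbs a segment along the gradient. Each time, the follower uses tiny tracking errors to carry it back down along a set of critical points.

We use Whitney's example [20] (see also [14]): *there are a function $W\in C^2(\mathbb R^3)$ and a compact connected set $A$, in fact an arc, such that $\nabla W=0$ on $A$ but $W$ is not constant on $A$.* Adding dummy variables gives the same in $\mathbb R^d$ for every $d\ge3$.

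Let $b=(1,0,\dots,0)$ and let $S$ be the segment $[0,b]$. Fix a nondecreasing $\psi\in C^\infty(\mathbb R)$ that equals $0$ near $0$ and $1$ near $1$.

**Proposition 4.1.** *For $d\ge3$, there are a compactly supported $g\in C^2(\mathbb R^d)$ and a compact connected set $A$ containing $0$ and $b$, such that $\nabla g=0$ on $A$ and $\nabla g(sb)=\psi'(s)b$ for $0\le s\le1$.*

*Proof.* Take Whitney's $W$ and $A$, and join two points of $A$ with different values of $W$ by a segment. Since $\nabla W=0$ on $A$, the increment of $W$ along this segment is the sum of its increments over the open subsegments complementary to $A$. One of these has nonzero increment. After a similarity transformation, we may therefore assume that $A\cap S=\{0,b\}$ and $W(0)\ne W(b)$.

Composing $W$ with a $C^\infty$ function of one variable, we may also assume that $W=0$ near $0$ and $W=1$ near $b$. This preserves $\nabla W=0$ on $A$. Now $W(x)=\psi(x^1)$ on an open set $U\supseteq\{0,b\}$, where $x^1$ is the first coordinate.

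The compact sets $S\setminus U$ and $A\setminus U$ are disjoint. Choose $\chi\in C^\infty(\mathbb R^d)$ equal to $1$ near the first and $0$ near the second. The function $\chi\psi(x^1)+(1-\chi)W$ equals $\psi(x^1)$ near $S$ and equals $W$ near $A$. To obtain $g$, multiply it by a compactly supported $C^\infty$ function equal to $1$ near $A\cup S$. ∎

With this $g$, consider the game with $\mathcal Y=\mathbb R$ and

$$f_1(x,y)=y,\qquad f_2(x,y)=-(y-g(x))^2. \tag{6}$$

Both payoffs are $C^2$. The best response is $r=g$, and the leader's objective is also $g$. Assumptions 3.1 and 3.3 hold, and $H\ne\emptyset$.

**Theorem 4.2.** *In the game (6), let $w_n=0$. Fix any $x_0$, any commitment lengths, and any schedules satisfying Assumption 3.4. There is a follower for which Assumptions 3.2 and 3.5 hold and, almost surely, $x_n\not\to H$.*

*Proof.* **A reference path.** We construct a deterministic sequence $(p_n)$ with $p_0=0$, in laps $j=1,2,\dots$. Lap $j$ has two legs.

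- From $0$ to $b$, take $p_n=s_nb$ with $s_{n+1}=\min\{1,\ s_n+\alpha_n(\psi'(s_n)+1/j)\}$.
- From $b$ to $0$, follow a polygonal path inside the open $1/j$-neighborhood of $A$. Such a path exists because $A$ is connected. Advance by arclength $\alpha_n/j$ at each step, shortening the last step if necessary.

Every leg ends, because $\sum_n\alpha_n=\infty$. Put $v_n=(p_{n+1}-p_n)/\alpha_n$.

On the first leg, $\|v_n-\nabla g(p_n)\|\le1/j$ for large $n$, since the minimum then truncates a step only where $\psi'(s_n)=0$. On the second leg, $\|v_n\|\le1/j$ and $\|\nabla g(p_n)\|\le K/j$. Thus $(p_n)$ and $(v_n)$ are bounded, and $v_n-\nabla g(p_n)\to0$. The steps tend to zero, so every point of $S$ is a limit point of $(p_n)$.

**The follower.** Put $e_n=x_n-p_n$ and $m_n=v_n-e_n/(1+\|e_n\|)$. The follower can compute these from $x_0$ and past play. During commitment $n$, it answers $\tilde x_n$ with

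$$\tilde y_n=g(x_n)+\langle m_n,\tilde x_n-x_n\rangle .$$

These answers are bounded by a deterministic constant. The leader's step $(\alpha_n/\delta_n)\tilde y_n\Delta_n$ has conditional mean $\alpha_nm_n$. Hence, for a deterministic constant $C$,

$$\mathbb E[e_{n+1}-e_n\mid\mathcal F_n]=-\frac{\alpha_ne_n}{1+\|e_n\|},\qquad\|e_{n+1}-e_n\|^2\le C\frac{\alpha_n^2}{\delta_n^2}.$$

Expanding $\|e_{n+1}\|^2$ shows that

$$\|e_n\|^2+2\sum_{k<n}\frac{\alpha_k\|e_k\|^2}{1+\|e_k\|}+C\sum_{k\ge n}\frac{\alpha_k^2}{\delta_k^2}$$

is a nonnegative supermartingale, so it converges almost surely. The middle sum is then bounded and nondecreasing, so it converges, and hence so does $\|e_n\|$. Since $\sum_n\alpha_n=\infty$, we must have $e_n\to0$.

**The assumptions.** As $x_n-p_n\to0$, Assumption 3.2 holds and $m_n-\nabla g(x_n)\to0$. By (1),

$$\varepsilon_n/\delta_n\le\sqrt d\,\|m_n-\nabla g(x_n)\|+Kd\,\delta_n/2\to0,$$

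which is Assumption 3.5. Yet every point of $S$ is a limit point of $(x_n)$. This includes the points $sb$ with $\psi'(s)>0$, which lie outside the closed set $H$. ∎

## 5 Discussion

The example identifies the step of the original argument that needs care. If the follower in (6) responds exactly and $\sum_n\alpha_n\delta_n^2<\infty$, then bounded play converges to $H$ by Corollary 3.8. With the same game and schedules, a tracking error of size $o(\delta_n)$ can make the leader cycle forever. Such an error therefore cannot be discarded without some condition on $g$.

The correction has little effect on typical applications. If the payoffs are $C^\infty$ and the follower's maxima are interior and nondegenerate, then $g$ is $C^\infty$ by the implicit function theorem, and Corollary 3.7 applies.

**Future work.** The follower in Theorem 4.2 is strategic, as the theorem of [12] permits. We do not know whether a follower using plain gradient ascent, as in [12, Corollary 3.11], can prevent convergence when (5) fails.

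## 6 Related Work

**The ODE Method.** Benaïm [3] and Borkar [6] describe the limit sets of stochastic approximation through chain recurrence, and Tadić and Doucet [19] apply this theory to biased gradient search. The condition that the critical values contain no interval is standard in this literature, and so is convergence under it. Davis et al. [7, Theorem 3.2] give a proof based on limits of interpolated paths, which first establishes convergence of the objective values.

**Direct Lyapunov Arguments.** The closest proof to ours is that of Fort et al. [9, Proposition 4.6], which builds on Andrieu et al. [1]. It also avoids differential equations, but it treats convergence of the values and convergence to the stationary set separately. Absorbing a convergent noise series into the iterates is a device from this line of work. The one-way crossing of a non-critical level is also classical [3, 7, 11]. The estimate in Corollary 3.8 is of the kind used in [4, 9], and the supermartingale in Theorem 4.2 is that of Robbins and Siegmund [17].

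For $\lambda>0$, the function $g+\lambda\|\nabla g\|^2$ is, up to sign, the smooth case of the forward–backward envelope [15]. The step we have not seen elsewhere is to vary $\lambda$, which lets the crossing argument finish the proof by itself. This step uses the Lipschitz gradient. The longer proofs in [7, 9] also cover nonsmooth or non-gradient dynamics.

**Counterexamples.** Hurley [10, Section 4] showed that a gradient flow of limited smoothness can have non-critical chain-recurrent points, and Tadić and Doucet [19] note the relevance of this for stochastic gradient search. Proposition 4.1 is an instance of that phenomenon. Theorem 4.2 adds that a follower obeying the Hi-C assumptions can exploit it with probability one. Ríos-Zertuche [16] gives related examples for the subgradient method.

## 7 Conclusion

Convergence of Hi-C follows from martingale convergence and a single crossing argument applied to $g+\lambda\|\nabla g\|^2$. The theorem of [12] holds as printed precisely when $d\le2$. In every dimension, it holds once the critical values contain no interval or the schedules satisfy (5).
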